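\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vt}{\boldsymbol{\theta}}

\begin{document}
\title{The Optimal Regret Exponent of Low Memory Contextual Bandits Using Oblique Hierarchical Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a contextual bandit algorithm can compete with hierarchical partitions of a $d$-dimensional context space by arbitrary hyperplanes when it can store neither the hierarchy nor the data. With unrestricted memory, the regret over $T$ rounds grows as $\sqrt{T}$ in every dimension. We prove that with $T^{o(1)}$ bits of memory the optimal regret is $T^{d/(d+1)\pm o(1)}$ for every fixed $d\geq 2$. Our algorithm makes no statistical assumption on the contexts or the losses, spends $T^{o(1)}$ time per round, and tolerates a quantization with $2^{T^{o(1)}}$ levels. It builds a small random part of a hierarchy from the contexts as they arrive, and revisits the branches that have been profitable. Our lower bound states that every algorithm with $S$ bits has regret of order at least $(T/S)^{d/(d+1)}/\log^2T$. It holds for a single hyperplane, i.i.d.\ data and full feedback. It follows from a general memory-sample inequality for weak and nearly orthogonal signals, which is tight up to logarithmic factors. As a consequence, agnostic learning of halfspaces to accuracy $\epsilon$ in one pass with subpolynomial memory takes $\epsilon^{-(d+1)\pm o(1)}$ samples, in place of the classical $O(d/\epsilon^2)$.
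\end{abstract}

\section{Introduction}
We consider the adversarial contextual bandit problem \cite{auer} under a memory constraint. In each of $T$ rounds, a learner sees a context, selects one of $M$ arms and observes the loss of that arm only. Its regret is the amount by which its total loss exceeds that of the best mapping from contexts to arms in a competition class.

A natural class is obtained by splitting a finely quantized context space recursively and assigning an arm to each of the resulting $R$ regions. Mohaghegh Neyshabouri, Gokcesu, Ozkan and Kozat \cite{hsb} give a general framework for such hierarchical structures. Their regret bound grows as $\sqrt{MRT}$ and depends only logarithmically on the number of ways to split a region. In terms of regret, it therefore costs almost nothing to refine the quantization or to enrich the splits. In particular, one may allow {\em oblique} splits, i.e., splits by arbitrary hyperplanes, which describe a slanted boundary with two regions instead of a long staircase.

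The cost appears in the memory. The algorithm of \cite{hsb} keeps weights at every node of the structure, and the obvious alternative is to keep the whole history. We ask what regret is possible when the memory is far smaller than both. For oblique splits in dimension $d\geq2$ and $T^{o(1)}$ bits, we show that the answer is
\begin{equation*}
T^{\frac{d}{d+1}\pm o(1)}.
\end{equation*}
Thus the $\sqrt T$ rate is lost already for one line in the plane, although a line is described by a few numbers.

The exponent has a simple explanation. At resolution $1/q$ there are about $q^d$ different hyperplanes, and a context falls next to a given one about once in $q$ rounds. Examining them one at a time takes $q^{d+1}$ rounds, while ignoring this resolution may cost $T/q$. The work lies in showing that no use of a small memory beats this search, and that the search can be carried out when the contexts follow no distribution, the losses change arbitrarily and every observation has a price.

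\subsection{Prior Art}
For $n$ unstructured experts, full feedback and $S$ bits, Srinivas, Woodruff, Xu and Zhou \cite{swxz} prove a regret lower bound of order $\sqrt{nT/S}$. Following Peng and Zhang \cite{pz}, Peng and Rubinstein \cite{pr} match it up to logarithms against oblivious adversaries, and they ask what happens for structured classes of experts. Adversarial bandits without contexts are treated in \cite{xu,bgwwz}, and regret $\tilde O(\sqrt{MT})$ with polylogarithmic memory is reported in \cite[App.~D]{xing}. These bounds are polynomial in the number of competitors, so they are vacuous for halfspaces on a fine grid. For uniformly distributed contexts and full feedback, applying \cite{pr} to a net of halfspaces gives the weaker exponent $(d+1)/(d+2)$. For adversarial contexts, we know of no earlier bound $T^{1-c}$, $c>0$, with subpolynomial memory.

Two lines of work are closest to our lower bound. Dagan and Shamir \cite{dagan} prove tight memory-sample tradeoffs for finding one of $k$ uncorrelated signals. They argue through communication complexity, which also covers several passes but requires a signal that is polynomially small in $k$. Our hard instance needs a much stronger signal. The method of Raz \cite{raz}, developed in \cite{grt} and applied to noisy labels in \cite{gklr}, has no such requirement, but it gives sample bounds of the form $k^{\Omega(1)}$, which do not identify an exponent. We borrow its two main ideas: discarding computation paths on which a hypothesis becomes too likely, and tracking the posterior along a fixed direction. Our new step is to discard paths separately on every dyadic time block, which removes the polynomial loss.

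Our algorithm also has familiar ingredients. Partitioning the space of hyperplanes with sampled points, and recursing on the undecided points, comes from range searching \cite{clarkson,chazelle}, where all points are known in advance. Our online version uses the determinant argument behind barycentric spanners \cite{ak}. We also use online boosting \cite{boost}, label efficient sampling \cite{cls} and the cumulative sum counter \cite{page}. Launching subroutines at random on dyadic blocks is a device from nonstationary learning \cite{weiluo,zhang}.

\subsection{Contributions}
\begin{itemize}
\item We give a bandit algorithm with regret $T^{d/(d+1)+o(1)}$ against oblique hierarchical partitions, using $T^{o(1)}$ memory and time per round (Theorem~\ref{th:upper}).
\item We prove a general memory-sample inequality in which the signal has to be weak only relative to the memory (Theorem~\ref{th:tool}).
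\item We deduce a matching regret lower bound (Theorem~\ref{th:lower}). This determines the optimal exponent for the bandit problem and for one-pass agnostic learning of halfspaces (Corollaries~\ref{cor:main} and~\ref{cor:pac}).
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:prob} fixes the model. Section~\ref{sec:cascade} reduces the bandit problem to a betting game, and Section~\ref{sec:hier} solves that game. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conc} states what remains open.

\section{Problem Description}\label{sec:prob}
The dimension $d\geq2$ is fixed, and all unspecified constants depend only on $d$. Each axis is quantized into $N\geq2$ levels, so the context space is $\mathcal X=\{1,\dots,N\}^d$. A {\em halfspace} is the intersection of $\mathcal X$ with a halfspace of $\mathbb R^d$. The class $\mathcal G_R$ consists of the mappings $g:\mathcal X\to\{1,\dots,M\}$ computed by binary trees with at most $R$ leaves, where each inner node tests membership in a halfspace and each leaf names an arm.

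The horizon $T\geq4$ is known. The adversary is oblivious: it fixes contexts $\vec s_t\in\mathcal X$ and losses $l_{t,a}\in[0,1]$ in advance. At round $t$, the learner sees $\vec s_t$, selects an arm $I_t$ and observes $l_{t,I_t}$. Its regret $\mathcal R(T,\mathcal G_R)$ is the supremum, over all such sequences, of
\begin{equation}
\max_{g\in\mathcal G_R}\E\left[\sum_{t=1}^T l_{t,I_t}-\sum_{t=1}^T l_{t,g(\vec s_t)}\right].
\end{equation}
Since $\ln|\mathcal G_R|=O(R\ln(MN))$, regret $O(\sqrt{MRT\ln(MN)})$ is achievable with unrestricted memory \cite{auer,hsb}.

An {\em $S$-bit algorithm} carries only a state $v_t\in\{0,1\}^S$ from round $t$ to round $t+1$. The arm $I_t$ is a function of $(t,v_{t-1},\vec s_t)$, and $v_t$ is a function of these and the observed loss. In the lower bound, these functions are arbitrary and may depend on a random tape that can be reread for free. Our algorithm needs only fresh randomness, and its memory bound includes its workspace.

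\section{A Contextual Bandit Algorithm Based on a Cascade of Bettors}\label{sec:cascade}
We first show that it is enough to collect a small fraction of the profit available in a single simplex.

In the {\em betting game}, contexts $\vec s_t$ and payoffs $y_t\in\{-1,0,1\}$, $t\leq T$, are fixed in advance. After seeing $\vec s_t$, a bettor chooses a stake $w_t\in[0,1]$ and decides whether to {\em query}. It earns $w_ty_t$ in either case, but sees $y_t$ only if it queries. The payoff of a region $r$ on a time interval is the sum of $y_t\ind{\vec s_t\in r}$ over that interval. Let $G\geq0$ be the largest payoff of an intersection of $d+1$ halfspaces on a possibly empty interval. For $0<\gamma\leq1$, a {\em $(\gamma,E)$-bettor} is one that, on every sequence, makes at most $E$ queries in expectation and satisfies
\begin{equation}\label{eq:bettor}
\E\sum_{t=1}^T w_ty_t\geq\gamma\,(G-E).
\end{equation}

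To use bettors under bandit feedback, draw independently for each round a uniform arm $U_t$ and a bit $\chi_t$ with conditional mean $l_{t,U_t}$. Define the surrogate losses $\tilde l_{t,a}=\chi_t\ind{U_t=a}$. Then $\E\tilde l_{t,a}=l_{t,a}/M$, and a learner that plays $U_t$ can generate the whole surrogate vector. Put
\begin{equation}
R'=R(R+d)^d,\qquad F=\lceil MR'\gamma^{-1}\ln T\rceil.
\end{equation}
The {\em cascade} has $F$ stages. At the start, stage $i$ draws a uniform arm $a_i$ and creates an independent bettor. At round $t$, it receives a proposed arm $b_t^{i-1}$ from the previous stage, where $b_t^0=1$. It proposes $b_t^i=a_i$ with probability equal to the stake of its bettor, and $b_t^i=b_t^{i-1}$ otherwise. The payoff of this bettor is
\begin{equation}
y_t^i=\tilde l_{t,b_t^{i-1}}-\tilde l_{t,a_i}.
\end{equation}
If no bettor queries, the learner plays $b_t^F$. Otherwise it plays $U_t$ and answers exactly the queries that were made.

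\begin{theorem}\label{th:cascade}
A cascade of $(\gamma,E)$-bettors satisfies
\begin{equation}
\mathcal R(T,\mathcal G_R)\leq M+M^2R'E+FE.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:cascade}. It remains to construct a bettor with $\gamma=T^{-o(1)}$, $E=T^{d/(d+1)+o(1)}$ and $T^{o(1)}$ bits.

\section{Hierarchical Structures Sampled from the Stream}\label{sec:hier}
Fix an integer $1\leq L\leq\log_2T$, and let $K\geq2$ be the least power of two with $K^{(d+1)L}\geq T$. Each node of our structure offers about $K^d$ guesses for an unknown halfspace. A correct guess determines membership for all but a $1/K$ fraction of the contexts, and the rest are passed to a child. Only a few children exist at any time.

\subsection{Quantizing the Set of Halfspaces}
Write $\vec z(\vec s)=(1,\vec s)\in\mathbb R^{d+1}$, let $\vec e_0,\dots,\vec e_d$ be the standard basis, and put $\Gamma=(d+1)!\,N^d$. Every halfspace equals $\{\vec s:\ip{\vec z(\vec s)}{\vt^*}>0\}$ for a {\em parameter} $\vt^*$ such that
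\begin{equation}\label{eq:margin}
\|\vt^*\|_\infty=1,\quad \Gamma^{-1}\leq|\ip{\vec z(\vec s)}{\vt^*}|\leq\Gamma\ \text{ for all }\vec s\in\mathcal X.
\end{equation}
Indeed, the constraints $\pm\ip{\vec z(\vec s)}{\vt}\geq1$, with signs given by membership, define a nonempty polyhedron that contains no line. By Cramer's rule, its vertices have entries of magnitude at most $\Gamma$. Normalizing a vertex gives \eqref{eq:margin}.

Consider a sequence of at most $n$ contexts, where $n\geq4VK$ and $V=1+\lceil\log_2(3^d\Gamma^{d+1})\rceil$. We keep a list of vectors, called the {\em pool}. Initially it holds the $2d(d+1)$ vectors $\vec e_i\pm2\vec e_{i'}$, $i\neq i'$. After a context $\vec s$ has been processed, $\vec z(\vec s)$ is appended with probability $4VK/n$.

A {\em bin} is an interval $\pm[(1+\frac1{2d})^i,(1+\frac1{2d})^{i+1}]$, $i\in\mathbb Z$, that meets $\pm[\Gamma^{-1},\Gamma]$. There are $n_{\rm b}=O(\log N)$ bins. A {\em cell} is specified by an index $i_0$, a sign $\varsigma$, pool entries $\vec z_1,\dots,\vec z_d$ that form a basis together with $\vec e_{i_0}$, and bins $\mathcal I_1,\dots,\mathcal I_d$. It is the parallelepiped
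\begin{equation}
C=\{\vt:\theta_{i_0}=\varsigma,\ \ip{\vec z_i}{\vt}\in\mathcal I_i\text{ for }1\leq i\leq d\},
\end{equation}
and it is {\em created} when the last of its entries joins the pool. Different specifications count as different cells. As long as at most $16VK$ contexts have been sampled, the number of cells is at most
\begin{equation}
k=2(d+1)\big[(16VK+2d(d+1))\,n_{\rm b}\big]^d.
\end{equation}

A context $\vec s$ {\em crosses} $C$ if $\ip{\vec z(\vec s)}{\vt}=0$ for some $\vt\in C$. It is {\em accepted} by $C$ if $\ip{\vec z(\vec s)}{\vt}>0$ for all $\vt\in C$. If $\vt^*\in C$, then every accepted context lies in the halfspace of $\vt^*$, and by convexity every other context of that halfspace crosses $C$.

\begin{proposition}\label{pr:cells}
Fix the sequence and a parameter $\vt^*$ satisfying \eqref{eq:margin}. With probability at least $1/2$, at most $16VK$ contexts are sampled and the sequence splits into at most $V$ consecutive phases with the following property. Each phase has a cell that is created just before the phase begins, contains $\vt^*$, and is crossed by at most $n/K$ contexts of the phase.
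\end{proposition}
The proof is in Appendix~\ref{app:cells}.

\subsection{A Betting Algorithm Using the Sampled Structure}
We use the parameters
\begin{gather*}
\tau=(d+1)L\log_2K,\qquad \sigma=\frac1{8\tau},\qquad W=\tau+5,\\
J=\lceil4k(1+\ln k)/\sigma\rceil,
\end{gather*}
and we let $\Lambda$ be the least power of two with $\Lambda\geq16V\tau J$. Note that $\Lambda\geq J\geq k\geq K^d$. At the start, the bettor draws $h_0$ uniformly from $\{2^2,2^3,\dots,2^{\tau+1}\}$ and sets $h_\ell=h_0\Lambda^\ell$.

A node has a type $(\ell,j,n)$. Here $\ell$ is its level, $j$ is the number of halfspaces still to be determined, and $n$ is a power of two that bounds the length of its input. The input is a subsequence of the rounds. We call it {\em rich} if some intersection of $j$ halfspaces has payoff at least $h_\ell$ on some interval of the input. For $j=0$, this intersection is $\mathcal X$. The root has type $(L+1,\,d+1,\,2^\tau)$ and receives every round.

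A node with $j=0$ is a {\em counter}. It keeps an integer $c$, initially $0$, and has the integer target $H_\ell=K^{-\ell}h_\ell/2$. On each input it stakes $c/H_\ell$ and queries with probability $K^{-\ell}$. After each of its own queries, it replaces $c$ by $\max\{0,c+y_t\}$. When $c=H_\ell$, it {\em succeeds} and stops.

\begin{algorithm}[t]
\caption{A node of type $(\ell,j,n)$ with $j\geq1$}\label{alg:node}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:}
\STATE Choose the mode {\em cross} or {\em accept} by a fair coin.
\STATE Set $(m,j')=(n/K,\,j)$ in mode cross and $(m,j')=(n,\,j-1)$ in mode accept.
\STATE Draw $B$ uniformly from $\{2^0,2^1,\dots,2^{\tau-1}\}$.
\STATE Stop if $B>m/K^d$ or $n<4VK$.
\STATE Start a pool. Each cell gets weight $u_C=1$ when created.
\STATE \textbf{Algorithm:}
\FOR{each input}
\FOR{each cell $C$ whose stream contains the input}
\STATE If the input opens a block, launch a child of type $(\ell-1,j',B)$ for $C$ with probability $u_C/k$.
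\STATE Stop if more than $W$ children are running.
\STATE Pass the input to the running child of $C$, if any.
\ENDFOR
\STATE Wait until the children have finished the round.
\STATE Add $1$ to $u_C$ for each $C$ whose child just succeeded.
\STATE If at least $k$ children have succeeded so far, {\em succeed} and stop.
\STATE Stop the children whose blocks have ended.
\STATE Update the pool. Stop if more than $16VK$ contexts have been sampled.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A node with $j\geq1$ follows Algorithm~\ref{alg:node}. There, the {\em stream} of a cell $C$ consists of the first $m$ inputs after its creation that cross $C$ (in mode cross) or are accepted by $C$ (in mode accept). The stream is cut into consecutive {\em blocks} of length $B$, of which the last may be incomplete. Every node uses independent randomness, and a node that stops is erased with all its descendants.

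In each round, the context is first passed down the structure, and only then do the counters stake and query. At most $W^{L+1}$ counters are running. The stake $w_t$ of the bettor is the sum of the stakes of the counters that receive $\vec s_t$, divided by $W^{L+1}$.

In both modes, $mK^{j'}=nK^{j-1}$. Since $B\leq m/K^d$, induction from the root shows that every node satisfies
\begin{equation}\label{eq:inv}
nK^j\leq K^{(d+1)\ell}.
\end{equation}
In particular, every node of level $0$ is a counter.

Each success makes its cell more likely to be tried again. Because of this reinforcement, the probability of success does not decay with the number of levels.

\begin{proposition}\label{pr:success}
Fix $h_0$. A node of type $(\ell,j,n)$ that satisfies \eqref{eq:inv}, has $n\leq2^\tau$, and is run without outside interruption on a fixed rich input succeeds with probability at least $\sigma$.
\end{proposition}
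The proof is in Appendix~\ref{app:success}. We can now bound the regret.

\begin{theorem}\label{th:upper}
There is a constant $c_1$ such that, with
\begin{equation}
\Xi=M^2R^{d+1}\,T^{1/L}\,(\log_2 (NT))^{c_1L},
\end{equation}
the cascade of the above bettors satisfies
\begin{equation}
\mathcal R(T,\mathcal G_R)\leq\Xi\,T^{\frac d{d+1}}.
\end{equation}
It always uses at most $\Xi$ bits of memory and at most $\Xi$ arithmetic operations per round.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
{\em Queries.} Give a node of type $(\ell,j,n)$ the size $nK^j$. Whenever a node can still launch children, its weights $u_C$ sum to at most $2k$. The weights never decrease, and each cell has at most $m/B$ blocks. Hence the launch probabilities of a node sum to at most $2m/B$, and the expected total size of its children is at most $2mK^{j'}=(2/K)\,nK^j$. The expected total size at level $\ell$ is therefore at most $(2/K)^{L+1-\ell}K^{(d+1)(L+1)}$. The size of a counter bounds the length of its input. Multiplying by $K^{-\ell}$ and summing over $\ell$, we find that the counters make at most
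\begin{equation}
Q=2^{L+2}K^{d(L+1)}
\end{equation}
queries in expectation.

{\em Earnings.} Consider a counter of level $\ell$, and let $\Phi(c)=c(c+1)/(2H_\ell)$. On a round in which it queries, $cy_t/H_\ell$ equals the change in $\Phi$ minus $\ind{y_t=1}/H_\ell$. Since $d\geq2$, we have $H_\ell\geq K^\ell$. Thus, along every run,
\begin{equation}\label{eq:counter}
K^\ell\sum_{t\text{ queried}}\frac{c\,y_t}{H_\ell}\geq\frac{h_\ell}4\ind{\text{success}}-\#\{\text{queries}\}.
\end{equation}
The stake is fixed before the query coin is tossed. So the left side of \eqref{eq:counter}, summed over all counters, has expectation $W^{L+1}\E\sum_tw_ty_t$.

Give a successful counter of level $\ell$ the value $h_\ell$. If any node of level $\ell$ succeeds, the successful counters in its subtree have total value at least $h_0k^\ell$. For a counter this holds because $\Lambda\geq k$, and for other nodes it follows by induction from their $k$ successful children.

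If $G\geq4\Lambda^{L+1}$, then $G/2<h_{L+1}\leq G$ with probability $1/\tau$. The input of the root is then rich, so the root succeeds with probability at least $\sigma$ by Proposition~\ref{pr:success}. With $\beta=\frac{\sigma}{8\tau}(k/\Lambda)^{L+1}$, we obtain for every $G$ that
\begin{equation*}
W^{L+1}\,\E\sum_tw_ty_t\geq\beta\,(G-4\Lambda^{L+1})-Q.
\end{equation*}
We thus have a $(\gamma,E)$-bettor with
\begin{equation*}
\gamma=\beta W^{-(L+1)},\qquad E=4\Lambda^{L+1}+Q/\beta.
\end{equation*}

{\em Resources.} Let $P=\log_2(NT)$. Since $K<2T^{1/((d+1)L)}$, we have $\tau\leq(d+2)\log_2T$, $K^d\leq2^dT^{1/L}$ and $K^{dL}\leq2^{dL}T^{d/(d+1)}$. Each of $V$, $W$, $k/K^d$ and $\Lambda/k$ is $P^{O(1)}$. Hence
\begin{equation*}
\gamma^{-1}\leq P^{O(L)},\qquad E\leq T^{\frac d{d+1}+\frac1L}P^{O(L)}.
\end{equation*}
A bettor has at most $2W^{L+1}$ running nodes. Each stores $O(k)$ numbers of $P^{O(1)}$ bits, and testing a context against a cell takes $O(1)$ arithmetic operations. So a bettor needs $T^{1/L}P^{O(L)}$ bits and as many operations per round. Each of the $F$ stages also stores one arm, and $R'=O(R^{d+1})$. Theorem~\ref{th:cascade} completes the proof.
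\end{proof}

For $L=\lceil(\log_2T/\log_2P)^{1/2}\rceil$, we get
\begin{equation}\label{eq:overhead}
\Xi\leq M^2R^{d+1}P^{O(1)}\,2^{O(\sqrt{\log T\log P})},
\end{equation}
which is $T^{o(1)}$ whenever $M$, $R$ and $\log N$ are.

\section{A Matching Lower Bound for All Low Memory Algorithms}\label{sec:lower}
This section is independent of the previous two and reuses some of their letters.

\subsection{A General Memory-Sample Inequality}
Let $\mu$ be a probability measure, and let $f_1,\dots,f_k$ be functions such that $|f_i|\leq\Delta<1$ and
\begin{equation}\label{eq:bessel}
\int\Big(\sum_{i=1}^kw_if_i\Big)^2d\mu\leq\rho^2\sum_{i=1}^kw_i^2\quad\text{for all }\vec w\in\mathbb R^k.
\end{equation}
Samples $(\vec x_t,y_t)$ are i.i.d., with $\vec x_t\sim\mu$ and $y_t\in\{-1,1\}$. Under $\mathbb P_0$, the label is an independent fair sign. Under $\mathbb P_i$, its conditional mean is $f_i(\vec x_t)$. The likelihood ratio of one sample is thus $1+y_tf_i(\vec x_t)$. The state $v_0$ is fixed, and $v_t\in\{0,1\}^S$ is a function of $(t,v_{t-1},\vec x_t,y_t)$, where $S\geq1$. Put $\nu=\lceil\log_2T\rceil+1$.

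\begin{theorem}\label{th:tool}
Suppose that $\Delta\leq1/(12\nu(S+\nu))$. Then there are numbers $\delta_i\geq0$ with
\begin{equation}\label{eq:delta}
\frac1k\sum_{i=1}^k\delta_i\leq\frac{900\,\nu^3\rho^2ST}{k}+\frac1T
\end{equation}
such that, for all $i$ and all $t<T$, the law of $v_t$ under $\mathbb P_i$ is at most $e$ times its law under $\mathbb P_0$ plus a measure of mass at most $\delta_i$.
\end{theorem}

For orthogonal functions of norm $\rho$, one can identify $i$ from $\tilde O(k/(S\rho^2))$ samples when $\mathrm{polylog}(k/\rho)\leq S\leq k$, by testing as many candidates at a time as fit in memory. In this sense, \eqref{eq:delta} is tight up to logarithmic factors.

\begin{proof}[Proof of Theorem~\ref{th:tool}]
Extend the process arbitrarily to $T'=2^{\nu-1}<2T$ rounds. A {\em block} is a dyadic interval $\mathcal J=(a,b]\subseteq(0,T']$. There are $\nu$ block lengths and fewer than $2^\nu$ blocks. Under each measure, the states form a Markov chain. Let $A_{\mathcal J,0}(v,v')$ be its transition kernel across $\mathcal J$ under $\mathbb P_0$.

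{\em Step 1: Flags.} We make the following definitions by induction on the block length. For $i\geq1$, let $A_{\mathcal J,i}(v,v')$ be the probability under $\mathbb P_i$, starting from $v_a=v$, that $v_b=v'$ and no proper sub-block of $\mathcal J$ flags $i$. Let
\begin{equation*}
\mathcal B_{\mathcal J}(v,v')=\{i:A_{\mathcal J,i}(v,v')>(1+\tfrac1\nu)A_{\mathcal J,0}(v,v')\},
\end{equation*}
and say that $\mathcal J$ {\em flags} $i$ if $i\in\mathcal B_{\mathcal J}(v_a,v_b)$.

Fix $\mathcal J=(a,b]$ and start the chain at $v_a=v$. For $a\leq t\leq b$, let $\pi_{0,t}$ be the law of $v_t$ under $\mathbb P_0$. Let $\pi_{i,t}(v')$ be the probability under $\mathbb P_i$ that $v_t=v'$ and no block inside $(a,t]$, other than $\mathcal J$ itself, flags $i$. For $t<b$, the interval $(a,t]$ is a disjoint union of fewer than $\nu$ maximal blocks, and every block inside it lies in one of them. Across each maximal block, the kernel of $\mathbb P_i$ restricted to paths without a flag for $i$ is at most $1+1/\nu$ times the kernel of $\mathbb P_0$. Composing these kernels gives
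\begin{equation}\label{eq:dom}
\pi_{i,t}\leq e\,\pi_{0,t}\qquad(a\leq t<b).
\end{equation}
Write $\Pi_{i,t}=\pi_{i,t}(v_t)/\pi_{0,t}(v_t)$. New flags only remove mass, so
\begin{equation}\label{eq:step}
\Pi_{i,t+1}\leq\E_0\big[\Pi_{i,t}\,(1+y_{t+1}f_i(\vec x_{t+1}))\,\big|\,v_{t+1}\big].
\end{equation}
In particular, $A_{\mathcal J,i}\leq2e\,A_{\mathcal J,0}$.

{\em Step 2: A block flags few indices.} Fix a set $\mathcal B$ of $s\geq1$ indices, and put
\begin{equation*}
Y_t=\sum_{i\in\mathcal B}\Pi_{i,t},\qquad Z_t=\sum_{i\in\mathcal B}\Pi_{i,t}f_i(\vec x_{t+1}).
\end{equation*}
For $t<b$, \eqref{eq:dom} and \eqref{eq:bessel} give $|Z_t|\leq es\Delta$ and $\E_0[Z_t^2\,|\,v_t]\leq e^2s\rho^2$. Let $0<\lambda\leq1/(es\Delta)$. By \eqref{eq:step}, Jensen's inequality and the bound $\cosh z\leq1+z^2$ for $|z|\leq1$,
\begin{align*}
\E_0e^{\lambda Y_{t+1}}&\leq\E_0\big[e^{\lambda Y_t}\cosh(\lambda Z_t)\big]\\
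&\leq\exp(e^2\lambda^2s\rho^2)\,\E_0e^{\lambda Y_t}.
\end{align*}
Now fix $v'$ with $\mathcal B_{\mathcal J}(v,v')\neq\emptyset$, and take this set as $\mathcal B$. We have $Y_a=s$, while $Y_b>(1+1/\nu)s$ on the event $v_b=v'$. Markov's inequality yields
\begin{equation*}
A_{\mathcal J,0}(v,v')\leq\exp\big(-\lambda s/\nu+e^2\lambda^2s\rho^2|\mathcal J|\big).
\end{equation*}
Choose $\lambda=\min\{1/(2e^2\nu\rho^2|\mathcal J|),\,1/(es\Delta)\}$, so that the right side is at most $\exp(-\lambda s/(2\nu))$. It follows that either
\begin{equation*}
|\mathcal B_{\mathcal J}(v,v')|\leq4e^2\nu^2\rho^2|\mathcal J|\,\ln\frac1{A_{\mathcal J,0}(v,v')},
\end{equation*}
or $A_{\mathcal J,0}(v,v')\leq e^{-1/(2e\nu\Delta)}\leq9^{-(S+\nu)}$. There are $2^S$ states, and the entropy of $v_b$ is at most $S$. Therefore
\begin{multline}\label{eq:few}
\sum_{v'}A_{\mathcal J,0}(v,v')\,|\mathcal B_{\mathcal J}(v,v')|\\
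\leq4e^2\nu^2\rho^2|\mathcal J|S+k\,2^S9^{-(S+\nu)}.
\end{multline}

{\em Step 3: Summing over blocks.} Let $\delta_i$ be the probability under $\mathbb P_i$ that some block flags $i$. On this event, take the flagging block $\mathcal J=(a,b]$ with the smallest $b$, and among these the shortest. No block inside $(0,a]$ flags $i$, and no proper sub-block of $\mathcal J$ does. Applying \eqref{eq:dom} to the block $(0,T']$ at time $a$, and then $A_{\mathcal J,i}\leq2eA_{\mathcal J,0}$, we get
\begin{equation*}
\delta_i\leq2e^2\sum_{\mathcal J}\mathbb P_0(\mathcal J\text{ flags }i).
\end{equation*}
We average over $i$, and use \eqref{eq:few} and $\sum_{\mathcal J}|\mathcal J|\leq2\nu T$:
\begin{equation*}
\frac1k\sum_i\delta_i\leq\frac{16e^4\nu^3\rho^2ST}{k}+2e^2\Big(\frac29\Big)^{S+\nu}.
\end{equation*}
This implies \eqref{eq:delta}. The last assertion of the theorem is \eqref{eq:dom} for the block $(0,T']$.
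\end{proof}

\subsection{Hiding a Hyperplane}
We need about $q^d$ nearly orthogonal signals, each of which rewards one halfspace. We use ridge functions with an oscillating profile, as in ridgelet analysis \cite{candes}. Let $\mu$ be uniform on $[0,1]^d$, write $\vec x=(x_1,\vec x')$, and define
\begin{equation}
\psi=2^{-d}\sum_{j=0}^d(-1)^j\binom dj\mathbf 1_{[j,j+1)}.
\end{equation}
For an integer $q\geq1$, put $D=2dq$. For each of the $k=q^d$ indices $i=(\vec a,b)\in\{0,\dots,q-1\}^{d-1}\times\{0,\dots,q-1\}$, let
\begin{equation}\label{eq:ridge}
\varphi_i(\vec x)=Dx_1-\ip{\vec a}{\vec x'}-b,\qquad f_i=\Delta\,\psi(\varphi_i).
\end{equation}
For every $\vec x'$, the range of $\varphi_i$ contains the support $[0,d+1]$ of $\psi$. Integrating over $x_1$ gives
\begin{equation}\label{eq:mass}
\int|f_i|\,d\mu=\frac\Delta D,\qquad\int_{\{\varphi_i<1\}}f_i\,d\mu=\frac{2^{-d}\Delta}D.
\end{equation}

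\begin{proposition}\label{pr:bessel}
The functions in \eqref{eq:ridge} satisfy $|f_i|\leq\Delta$ and \eqref{eq:bessel} with $\rho^2=5^d\Delta^2/D$.
\end{proposition}
The proof is in Appendix~\ref{app:bessel}.

\begin{theorem}\label{th:lower}
There are constants $c_2,c_3>0$ such that, if $T\geq c_3$, $N\geq c_3T^{1/(d+1)}$, $M\geq2$ and $1\leq S\leq T$, then every $S$-bit algorithm satisfies
\begin{equation}
\mathcal R(T,\mathcal G_2)\geq\frac{c_2}{\log^2T}\Big(\frac TS\Big)^{\frac d{d+1}}.
\end{equation}
This holds even for i.i.d.\ rounds with uniform contexts and full feedback.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For a large constant $c$, set
\begin{equation*}
\Delta=\frac1{12\nu(S+\nu)},\qquad q=\Big\lceil c\Big(\frac{\nu T}{S+\nu}\Big)^{\frac1{d+1}}\Big\rceil.
\end{equation*}
The ratio $\nu T/(S+\nu)$ lies in $[1,T]$, so $c\leq q\leq2cT^{1/(d+1)}$. We choose $c$ first and $c_3$ afterwards. The right side of \eqref{eq:delta} is at most $2\cdot5^dc^{-(d+1)}+1/T$, which we can make at most $2^{-d}/4$.

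Draw $i$ uniformly, and then draw samples from $\mathbb P_i$. The context is $\vec s_t=\lceil N\vec x_t\rceil$, rounded coordinatewise. Arm $2$ has loss $(1-y_t)/2$, and every other arm has loss $(1+y_t)/2$. Playing arm $2$ instead of arm $1$ therefore saves $y_t$. We may fix the random tape of the algorithm, since the bound below holds for every tape. Write $\zeta=2^{-d}\Delta/D$.

The mapping that plays arm $2$ if $\varphi_i(\vec s/N)<1$, and arm $1$ otherwise, belongs to $\mathcal G_2$. Rounding changes $\varphi_i$ by at most $3dq/N$, so it affects the decision on a set of measure at most $6dq/(ND)$. By \eqref{eq:mass}, this mapping saves at least $3\zeta/4$ per round in expectation, if $c_3$ is large.

At round $t+1$, the algorithm plays arm $2$ on a set $r(v_t)\subseteq[0,1]^d$. For every measurable $r$, duality in \eqref{eq:bessel} gives $\sum_i(\int_rf_i\,d\mu)^2\leq\rho^2$, and hence $\sum_i|\int_rf_i\,d\mu|\leq\rho\sqrt k$. By Theorem~\ref{th:tool} and \eqref{eq:mass}, the expected saving of the algorithm is
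\begin{equation*}
\frac1k\sum_i\E_i\int_{r(v_t)}f_i\,d\mu\leq\frac{e\rho}{\sqrt k}+\frac\zeta4.
\end{equation*}
Here $e\rho/\sqrt k=e\,(\Delta/D)\sqrt{2d\,5^d/q^{d-1}}\leq\zeta/4$ for large $c$, because $d\geq2$. The expected regret is thus at least $\zeta/4$ in every round. Finally, since $S+\nu\leq2\nu S$,
\begin{equation*}
T\zeta=\Omega\Big(\Big(\frac T{S+\nu}\Big)^{\frac d{d+1}}\nu^{-\frac{d+2}{d+1}}\Big)=\Omega\Big(\frac{(T/S)^{\frac d{d+1}}}{\nu^2}\Big).\qedhere
\end{equation*}
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower}, together with \eqref{eq:overhead}, give our main conclusion.

\begin{corollary}\label{cor:main}
Fix $d\geq2$ and let $T\to\infty$. Suppose that $M,R\geq2$, that $N\geq c_3T^{1/(d+1)}$, and that $M$, $R$ and $\log N$ are $T^{o(1)}$. Then some algorithm with $T^{o(1)}$ bits has $\mathcal R(T,\mathcal G_R)\leq T^{d/(d+1)+o(1)}$, and every algorithm with $T^{o(1)}$ bits has $\mathcal R(T,\mathcal G_R)\geq T^{d/(d+1)-o(1)}$. Regret $T^{1/2+o(1)}$ requires at least $T^{(d-1)/(2d)-o(1)}$ bits.
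\end{corollary}

The same exponent governs statistical learning. Suppose that a learner reads $T$ i.i.d.\ points of $\mathcal X$ with binary labels in one pass. It then outputs an arbitrary, possibly randomized, classifier determined by its final state.

\begin{corollary}\label{cor:pac}
Fix $d\geq2$, and let $N\geq T$ with $\log N=T^{o(1)}$. With $T^{o(1)}$ bits, the optimal worst-case expected excess error over the best halfspace is $T^{-1/(d+1)\pm o(1)}$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:pac}]
The losses in the proof of Theorem~\ref{th:lower} are classification errors, and that proof bounds the regret of each round separately. Applying it to the last of $T+1$ rounds gives the lower bound. For the upper bound, run the algorithm of Theorem~\ref{th:upper} with $M=R=2$, and freeze it before a uniformly random round. The expected excess error of its selection rule in that round is at most $\mathcal R(T,\mathcal G_2)/T$.
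\end{proof}

\section{Concluding Remarks}\label{sec:conc}
Oblique splits cost only logarithmic factors in regret when memory is free. With subpolynomial memory, the optimal exponent changes from $1/2$ to $d/(d+1)$. This exponent is the same for i.i.d.\ data with full feedback as for oblivious adversarial data with bandit feedback, and the same for one hyperplane as for trees with subpolynomially many leaves.

Our bounds match up to subpolynomial factors only. We have not determined the full tradeoff when the memory is a fixed power of $T$, or whether the overhead in \eqref{eq:overhead} can be made polylogarithmic. The dependence on $M$ and $R$ has not been optimized, and the upper bound does not cover adaptive adversaries.

\appendices
\section{Proof of Theorem~\ref{th:cascade}}\label{app:cascade}
Fix $g\in\mathcal G_R$. We first partition $\mathcal X$ into at most $R'$ intersections of $d+1$ halfspaces on which $g$ is constant. Shift the hyperplanes of $g$ so that they avoid $\mathcal X$ without changing $g$, and enclose $\mathcal X$ in the interior of a large simplex. Each nonempty leaf then defines a $d$-dimensional polytope with at most $R+d$ facets. Its barycentric subdivision has one simplex for each maximal chain of faces. Along such a chain, each of the $d$ proper nonempty faces is the intersection of the preceding face with a facet, so there are at most $(R+d)^d$ simplices. Translate all simplices by one small generic vector. Every point of $\mathcal X$ is then interior to exactly one simplex, and this simplex comes from the leaf of that point.

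Let $Z_i=\sum_t(\tilde l_{t,b_t^i}-\tilde l_{t,g(\vec s_t)})$. Condition on all surrogate losses and on the randomness of the stages before $i$. Each stage sees only the answers to its own queries, so the sequence $b_t^{i-1}$ is now fixed. Given $a_i=a$, stage $i$ plays a betting game on a fixed sequence, with some best payoff $G(a)\geq0$.

The number $Z_{i-1}$ is a sum of at most $R'$ payoffs, one for each part of our partition with its arm. Hence $\max_aG(a)\geq Z_{i-1}/R'$. The conditional expectation of $Z_{i-1}-Z_i$ equals the expected earnings of the bettor. Averaging \eqref{eq:bettor} over $a_i$, we obtain
\begin{equation*}
\E Z_i\leq\Big(1-\frac\gamma{MR'}\Big)\E Z_{i-1}+\gamma E.
\end{equation*}
Since $Z_0\leq T$, it follows that $\E Z_F\leq1+MR'E$.

The proposal $b_t^F$ is independent of $(U_t,\chi_t)$, so the expected regret of the proposals under the true losses is $M\,\E Z_F$. The learner departs from $b_t^F$ only on rounds with a query. There are at most $FE$ such rounds in expectation, and each costs at most $1$.\hfill$\square$

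\section{Proof of Proposition~\ref{pr:cells}}\label{app:cells}
Choose $i_0$ with $\theta^*_{i_0}=\varsigma\in\{-1,1\}$. For the analysis, we maintain pool entries $\vec z_1,\dots,\vec z_d$ that form a basis with $\vec e_{i_0}$. The {\em current cell} is specified by these entries and by bins containing the values $\ip{\vec z_i}{\vt^*}$, so it contains $\vt^*$. We begin with the entries $\vec e_i+2\varsigma\vec e_{i_0}$, $i\neq i_0$, whose values lie in $[1,3]$. The potential
\begin{equation*}
\Psi=\frac{|\det(\vec e_{i_0},\vec z_1,\dots,\vec z_d)|}{\prod_{i=1}^d|\ip{\vec z_i}{\vt^*}|}
\end{equation*}
is initially at least $3^{-d}$. By \eqref{eq:margin}, it never exceeds $d!\,N^d\Gamma^d\leq\Gamma^{d+1}$.

Suppose that a context with vector $\vec z$ crosses the current cell and is sampled. Take $\vt$ in the cell with $\ip{\vec z}{\vt}=0$, and write $\vec z=\alpha_0\vec e_{i_0}+\sum_{i=1}^d\alpha_i\vec z_i$. Since $\theta_{i_0}=\theta^*_{i_0}$, the lengths of the bins give
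\begin{equation*}
|\ip{\vec z}{\vt^*}|=|\ip{\vec z}{\vt^*-\vt}|\leq\frac1{2d}\sum_{i=1}^d|\alpha_i|\,|\ip{\vec z_i}{\vt^*}|.
\end{equation*}
So $|\alpha_i|\,|\ip{\vec z_i}{\vt^*}|\geq2|\ip{\vec z}{\vt^*}|$ for some $i$. We replace $\vec z_i$ by the new entry $\vec z$ and end the phase with this context. The potential at least doubles, and the new current cell has just been created. Hence there are at most $V-1$ replacements and at most $V$ phases.

A context that crosses the current cell causes a replacement with conditional probability $4VK/n$. The expected number of such contexts, over all phases, is therefore at most $n/(4K)$. The expected number of sampled contexts is at most $4VK$. By Markov's inequality, each of these two numbers exceeds four times its bound with probability at most $1/4$.\hfill$\square$

\section{Proof of Proposition~\ref{pr:success}}\label{app:success}
First let $j=0$, and take an interval with payoff at least $h_\ell$. The sum of the queried payoffs on this interval has mean at least $2H_\ell$ and variance at most $K^{-\ell}n$. If this sum is at least $H_\ell$, the counter succeeds. By Chebyshev's inequality, \eqref{eq:inv} and $d\geq2$, the failure probability is at most
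\begin{equation*}
\frac{K^{-\ell}n}{H_\ell^2}=\frac{4K^\ell n}{h_\ell^2}\leq\frac{4K^{(d+2)\ell}}{h_0^2K^{2d\ell}}\leq\frac14.
\end{equation*}

For $j\geq1$, we use induction on $\ell$. Here $\ell\geq1$, and richness implies $n\geq h_\ell\geq4VK$. Fix a region and an interval that witness richness, and let $\vt^*$ be the parameter of one of the $j$ halfspaces. Draw all sampling coins of the pool in advance, and condition on an outcome for which the conclusion of Proposition~\ref{pr:cells} holds.

{\em Step 1: A profitable cell.} Split the contexts of the region that lie in the interval by phase, and by whether they cross or are accepted by the cell of that phase. One of these at most $2V$ parts has payoff at least $h_\ell/(2V)$. Let $C$ be its cell, and consider the corresponding mode. By Proposition~\ref{pr:cells}, the limit of $m$ inputs cuts off nothing during this phase. So the stream of $C$ has an interval on which an intersection of $j'$ halfspaces has payoff at least $h_\ell/(2V)$. In mode accept, the halfspace of $\vt^*$ is omitted, because it contains every accepted context.

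{\em Step 2: Many rich blocks.} The running payoff on this interval moves in steps from $\{-1,0,1\}$. Cutting at the first visits to the positive multiples of $2h_{\ell-1}$ gives at least $\lfloor\Lambda/(4V)\rfloor\geq4\tau J$ disjoint intervals of the stream, each with payoff $2h_{\ell-1}$. Fewer than $K^d\leq\tau J$ of them are longer than $m/K^d$. In particular, $m/K^d$ is a power of two in $[1,2^{\tau-1}]$. For some power of two $B\leq m/K^d$, at least $3J$ of the intervals have length in $(B/2,B]$.

Each of these intervals meets at most two blocks of length $B$, and one of those blocks is a rich input for the type $(\ell-1,j',B)$. Each block meets at most three of the intervals. So $C$ has at least $J$ rich blocks. The node chooses this mode and this $B$ with probability $1/(2\tau)$, and we condition on that choice. All streams and blocks are now fixed.

{\em Step 3: Reinforcement.} Until the node stops, the launches and successes of $C$ do not depend on other cells. Let them continue in isolation until $C$ has $k$ successes or its stream ends. By the induction hypothesis, a rich block that begins with $u_C=u$ produces a success with conditional probability at least $\sigma u/k$. This happens before the next block of $C$ begins. The expected number of rich blocks that begin with $u_C=u$ is thus at most $k/(\sigma u)$.

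If $C$ never has $k$ successes, at least $J$ rich blocks begin with $u_C\leq k$. By Markov's inequality, this has probability at most
\begin{equation*}
\frac1J\sum_{u=1}^k\frac k{\sigma u}\leq\frac{k(1+\ln k)}{\sigma J}\leq\frac14.
\end{equation*}
Otherwise the node succeeds, unless it stops because more than $W$ children are running.

{\em Step 4: Few running children.} Fix an input time. A child running at this time belongs to the most recent block of its cell. Consider the launch coins of these blocks, one per cell, in the order in which they are tossed. Let $p_{C'}$ be the conditional launch probability for the cell $C'$, taken to be zero if the node has stopped, and let $X$ be the number of these launches. The weights never decrease and sum to at most $2k$ while launches are possible, so $\sum_{C'}p_{C'}\leq2$.

Since $1+p\leq e^p$, we have $\E[2^X\exp(-\sum_{C'}p_{C'})]\leq1$, and hence $\mathbb P(X>W)\leq e^22^{-W}$. A union bound over at most $2^\tau$ input times shows that the limit $W$ is exceeded with probability at most $e^2/32<1/4$.

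Altogether, the node succeeds with probability at least $\frac12\cdot\frac1{2\tau}\cdot(1-\frac14-\frac14)=\sigma$.\hfill$\square$

\section{Proof of Proposition~\ref{pr:bessel}}\label{app:bessel}
Clearly $|\psi|\leq1$. Put $\operatorname{sinc}\xi=\sin(\pi\xi)/(\pi\xi)$. The Fourier transform of $\psi$ satisfies $|\hat\psi(\xi)|^2=\sin^{2d}(\pi\xi)\operatorname{sinc}^2\xi$. Let
\begin{equation*}
p_{\vec a}(\xi)=\sum_bw_{\vec a,b}\,e^{-2\pi\mathrm ib\xi},\qquad\omega(\xi)=\sum_{\vec a}|p_{\vec a}(\xi)|^2.
\end{equation*}
The function $\omega$ has period $1$, and $\int_0^1\omega=\sum_iw_i^2$. By Plancherel's theorem in the variable $Dx_1$, the left side of \eqref{eq:bessel} equals
\begin{equation*}
\frac{\Delta^2}D\int_{\mathbb R}|\hat\psi(\xi)|^2\int\Big|\sum_{\vec a}p_{\vec a}(\xi)e^{-2\pi\mathrm i\xi\ip{\vec a}{\vec x'}}\Big|^2d\vec x'\,d\xi,
\end{equation*}
where $\vec x'$ ranges over $[0,1]^{d-1}$. The inner integrand has period $1$ in each coordinate of $\xi\vec x'$, and its integral over one period cube is $\omega(\xi)$. The range of $\xi\vec x'$ is covered by $\lceil|\xi|\rceil^{d-1}$ such cubes. So the inner integral is at most $(1+1/|\xi|)^{d-1}\omega(\xi)$.

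We have $\sin^2(\pi\xi)(1+1/|\xi|)\leq1+\pi<5$ and $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(\xi+j)=1$. The whole expression is therefore at most
\begin{equation*}
\frac{5^d\Delta^2}D\int_{\mathbb R}\operatorname{sinc}^2(\xi)\,\omega(\xi)\,d\xi=\frac{5^d\Delta^2}D\sum_iw_i^2,
\end{equation*}
as claimed.\hfill$\square$

\end{document}
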